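\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Memory Cost of Online Bayesian Inference in High Dimensions:\\
Sharp Bounds for Log-Concave Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beskos, Crisan, Jasra and Whiteley asked whether an online sequential Monte Carlo (SMC) algorithm can solve the general filtering problem at a cost that is not exponential in the dimension $d$. We show that no algorithm whose memory between time steps is subexponential in $d$ can do so. This holds already for Bayesian logistic or probit regression, where the state is constant, the data come from the model and every posterior is log-concave. For each large $T\le e^{cd}$ there is such a model in which estimating the posterior mean of one coordinate after $T$ observations, to a fixed accuracy, needs $cT$ bits.

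We then determine what a smaller memory can achieve. Consider binary regression with a smooth log-concave link, a log-concave prior on a convex body and finitely supported covariates of known law. If computing time is unrestricted, a one-pass algorithm with $m$ bits approximates the posterior with mean Kullback--Leibler error at most $I/\log(m/m_0)+\varepsilon$. Here $I$ is the information in the data, and $m_0$ is polynomial in $d$, $1/\varepsilon$ and the logarithms of the other size parameters. For logistic and probit models the worst-case error is $(1+o(1))H/\log m$ when $I\le H$, those logarithms are at most $d^2$, $1\le H\ll d$ and $\log d\ll\log m\ll d$. In this worst case, summaries computed offline do no better.
\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) filter replaces a growing data record by a summary of fixed size, namely a collection of weighted particles. In high dimensions the standard summary fails unless the number of particles is exponentially large \cite{bengtsson,snyder}. Localized methods avoid this for models with suitable spatial structure \cite{rvh,stpf}.

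Beskos, Crisan, Jasra and Whiteley \cite{bcjw} studied a different remedy, which inserts an annealed SMC sampler between observations. Under their product and ergodicity assumptions this is stable at a cost polynomial in the dimension $d$, but its storage grows with time. The variants of fixed size that they examined appear to need exponentially many particles. They therefore asked whether any online SMC algorithm solves the general filtering problem at subexponential cost, and they raised the possibility that none does.

The failure of particular algorithms leaves this question open. A lower bound would also say little if it came from a posterior that is intractable offline. We thus work with log-concave posteriors, which can be sampled in time polynomial in the dimension and the number of observations \cite{lv}. Our model is Bayesian binary regression, the standard application of data-point tempering \cite{chopin}. As noted in \cite{bcjw}, such a static problem is a filtering problem with deterministic dynamics.

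\subsection{Problems Addressed}

We first ask whether a filter with subexponential memory can be accurate for fixed-dimensional marginals, the criterion used in \cite{bcjw}. It cannot. For each large $T\le e^{cd}$ there is a model in which estimating the posterior mean of one coordinate needs $cT$ bits (Theorem \ref{thm:marg}). In the worst case, an algorithm must either keep a memory comparable to the data set or use exponential space.

We next ask how much of the posterior a given memory can preserve. We measure the loss by the mean Kullback--Leibler divergence from the true posterior. For all admissible $H\le cd$ and $m\le e^{cd}$, we construct a model whose data carry at most $H$ nats of information and for which every $m$-bit summary loses at least of order $H/\log(md^2)$ nats (Theorem \ref{thm:lower}).

Finally, we ask whether this rate is attainable. Under the conditions of Section \ref{sec:cond}, a one-pass algorithm attains it in every model, up to a polynomial factor in the memory and a small additive error (Theorem \ref{thm:upper}). For logistic and probit models, the bounds match including the leading constant when $1\le H\ll d$ and $\log d\ll\log m\ll d$ (Corollary \ref{cor:law}). In that regime, the price of having only $m$ bits is a fraction $1/\log m$ of the information.

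The reason for this fraction is simple. Suppose that a label has predictive probability $p\ll1$. Its occurrence carries $\log(1/p)$ nats and is cheap to record. The $1/p$ non-occurrences that accompany it carry about one nat in total, and recording them takes about $1/p$ bits. A memory of $m$ bits must give up this one nat once $p\ll1/m$. The work in Theorem \ref{thm:upper} lies in showing that, for a log-concave link, essentially nothing else has to be given up.

Our results concern memory. The lower bounds allow unlimited computation, but they do not exclude algorithms that archive all the data and read little of it at each step, such as those of \cite{marthi,lmv}. The hard models have rare positive labels and steep regression functions. The upper bound is for a constant state and known covariate laws, and we claim nothing about its running time.

The closest earlier lower bound that we know is that of Munteanu et al.\ \cite{munteanu}. They show that approximating the logistic loss to a multiplicative factor in a stream needs $\Omega(T/\log T)$ bits, for adversarial data in the plane. Here the data are drawn from the model and the target is the posterior. For regular families in fixed dimension, summaries of size $O(\log T)$ are asymptotically sufficient \cite{hayashi}; polynomial summaries for regression are studied in \cite{pass}. Memory lower bounds for learning include \cite{shamir,raz,ssv,bbs}. They concern finding a good hypothesis, and those for parities and linear regression are quadratic in $d$.

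We borrow several ideas. The hard posteriors are relatives of Nazarov's random polytope \cite{nazarov}, which was used in learning theory in \cite{kos}. Lemma \ref{lem:dec} is a standard maximal inequality of the kind used in \cite{russo}. Retaining surprising labels is the principle of local case-control sampling \cite{fithian}, and our localization is a cutting-plane scheme.

Section \ref{sec:frame} describes the model, the conditions and the algorithm. Section \ref{sec:main} states the results, and Section \ref{sec:sum} summarizes what remains open. The proofs are in the Appendix.

\subsection{Notation}

Logarithms are natural. We write $\KL(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. For $a,b>0$ set
\[
\Psi(a,b)=a\log(a/b)-a+b\ \ge0 .
\]
The oscillation of a function on a set is its supremum minus its infimum there. A slab is the closed region between two parallel hyperplanes. The positive constants $c,C$ may change from line to line. They may depend on the link function in the lower bounds, and they are absolute in the upper bound. We write $a\asymp b$ if $cb\le a\le Cb$.

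\section{Framework}\label{sec:frame}

\subsection{Model and Set-Up}

The state $\theta$ is drawn from a prior density $\pi_0$ on a convex body $K_0\subset\R^d$. At time $n\in\{1,\dots,T\}$ we observe $Y_n=(x_n,z_n)$. The covariate $x_n$ has a known law $\mu_n$ on a finite set $\X$, independently of $\theta$ and of the past. Each $x\in\X$ specifies an affine function $u_x:\R^d\to\R$, called its index. Given $\theta$, $x_n=x$ and the past, the label $z_n\in\{0,1\}$ has law
\[
g(1|x,\theta)=F(u_x(\theta)),\qquad g(0|x,\theta)=1-F(u_x(\theta)).
\]
We denote the posterior density given $Y_{1:n}$ by $\pi_n$, and we set $I_n=I(\theta;Y_{1:n})$.

An \emph{$m$-bit summary} is a function $S$ of the data with at most $2^m$ values, where $m\ge1$. An \emph{online algorithm with $m$ bits} maintains summaries of the form $S_n=\Phi_n(S_{n-1},Y_n)$, and its output at time $n$ is a function of $S_n$. These functions are arbitrary and may depend on the model. They may also depend on an independent random seed. The seed is not charged to the memory, and we always condition on it.

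The \emph{loss} of a summary of $Y_{1:n}$ is
\begin{equation}\label{eq:loss}
\Delta(S)=\min_{\rho}\ \E\,\KL(\pi_n\|\rho_S)=I(\theta;Y_{1:n}\mid S)=I_n-I(\theta;S).
\end{equation}
The minimum is over all ways of assigning a density $\rho_S$ to the value of $S$. It is attained by the conditional density of $\theta$ given $S$.

\subsection{Conditions}\label{sec:cond}

\begin{itemize}
\item[(\textbf{A1})] \emph{Log-concave link.} The function $F:\R\to(0,1)$ is twice continuously differentiable, $F'>0$, and both $F$ and $1-F$ are log-concave.
\item[(\textbf{A2})] \emph{Prior and range.} The prior $\pi_0$ is log-concave. For some $A\ge1$, the function $\log\pi_0$ and all the functions $\log g(z|x,\cdot)$ have oscillation at most $A$ on $K_0$.
\end{itemize}
The logistic and probit links satisfy (A1); such links are called bi-log-concave in \cite{dumbgen}. Under (A1--2) every $\pi_n$ is log-concave. We write
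\[
\eta=\log\frac{F}{1-F},\qquad D=1+d\log\big((T+1)A\big).
\]

\subsection{Algorithm}\label{sec:alg}

The algorithm has two inputs, $\delta\in(0,1/2)$ and $M\ge2$. With $C_1$ a large and $c_1$ a small absolute constant, set
\[
R=\big\lceil2(D+\log\tfrac1\delta)\big\rceil,\qquad
\Lambda=\frac{C_1d^3}{\delta},\qquad
w=\frac{c_1\delta}{d^3R},\qquad
\omega=\frac{w}{8d}.
\]

The algorithm maintains a convex body $K$ that is likely to contain $\theta$. For each $K$, John's theorem lets us fix a centre $\theta_K$ and Euclidean coordinates in which $K$ lies between the balls of radii $1$ and $d$ about $\theta_K$. Gradients, norms and inner products below refer to these coordinates.

A covariate $x$ is \emph{flat} if $\eta\circ u_x$ has oscillation at most $w$ on $K$. For flat $x$ define
\[
\sigma_x=F(u_x(\theta_K)),\qquad v_x=\sigma_x(1-\sigma_x),\qquad
\ell_x=\nabla(\eta\circ u_x)(\theta_K).
\]
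Let $s(x,z)$ be the score $(z-\sigma_x)\ell_x$, with each coordinate rounded to the nearest multiple of $\delta/(d^2T)$.

The algorithm also maintains a vector $U$, a matrix $J$ and a \emph{record}. The record is a list to which entries are appended, each stamped with the time and the step of Figure \ref{fig:alg} that produced it. To \emph{cut by a slab} means to append $U$ to the record, replace $K$ by its intersection with the slab, and reset $U$ and $J$ to zero. The algorithm halts after $R$ cuts, or if $K$ has zero volume. Ties are broken by a fixed rule.

\begin{figure}[h]
\hrule\medskip
{\itshape
Start with $K=K_0$, $U=0$, $J=0$ and an empty record. For $n=1,\dots,T$:
\begin{enumerate}
\item Let $q$ be the conditional law of $\theta$ given the current record. For each non-flat $x$, put $r_x=\int F(u_x(\theta))\,q(d\theta)$. If for some such $x$ the slab
\[
\big\{\theta:\ \big|\eta(u_x(\theta))-\log\tfrac{r_x}{1-r_x}\big|\le\omega\big\}
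\]
has $q$-probability at least $1-\delta$, cut by it and repeat this step.
\item Read $Y_n=(x,z)$. If $x$ is flat, add $s(x,z)$ to $U$. Otherwise let $p_x=\min(r_x,1-r_x)$. If $p_x<1/M$ and $z$ is the likelier label under $q$, discard $Y_n$. In the remaining cases, store $Y_n$ in the record.
\item Add $\sum_{x\ \mathrm{flat}}\mu_n(x)v_x\ell_x\ell_x^{\top}$ to $J$. If $\tr J\ge\Lambda$, let $\varrho$ be the largest eigenvalue of $J$ and $e$ a corresponding unit eigenvector, and cut by
\[
\big\{\theta:\ |\ip{e}{\theta-\theta_K}-\ip{e}{U}/\varrho|\le\tfrac1{2d}\big\}.
\]
\end{enumerate}}
\hrule
\caption{The one-pass algorithm of Theorem \ref{thm:upper}.}\label{fig:alg}
\end{figure}

The definition of $q$ is not circular, because the joint law of $\theta$ and the current record is determined by the earlier steps. Only the record and $U$ are carried from one time to the next. All present and past values of $K$, $J$ and $q$ can be recomputed from the record and the time.

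\section{Main Results}\label{sec:main}

\subsection{Fixed-Dimensional Marginals}

Our first result shows that an online filter can need memory linear in the number of observations, over an exponentially long range of horizons. The proof is in Appendix \ref{app:marg}.

\begin{theorem}\label{thm:marg}
Assume (A1). For every $T\ge C$ and $d\ge C\log T$, there is a model satisfying (A2), with a uniform prior and $\theta_1\in[0,1]$, that has the following property. The output $\hat\theta_1$ at time $T$ of any online algorithm with at most $cT$ bits satisfies
\[
\Prb\Big(\big|\hat\theta_1-\E[\theta_1\mid Y_{1:T}]\big|\ge\tfrac19\Big)\ge c .
\]
In particular, taking $T=\lfloor e^{d/C}\rfloor$, memory exponential in $d$ is necessary.
\end{theorem}

\begin{rem}
The theorem covers every SMC method that carries finitely many particles in finite precision, together with a finite window of past data. The proposals, annealing steps and MCMC moves are irrelevant. For the logistic and probit links, the same posterior mean can be estimated offline in time polynomial in $T$ and $d$ \cite{lv}.
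\end{rem}

\begin{rem}
The dynamics need not be exactly deterministic. Let the state start from $\theta$ and perform a Gaussian random walk. As the step variance tends to zero, the joint law of $(\theta,Y_{1:T})$ converges in total variation, and the displacement tends to zero in $\mathbb L_2$. Hence, for a small enough step variance, the conclusion holds for the filtering mean, with $1/10$ in place of $1/9$ and a smaller $c$. The filter remains log-concave.
\end{rem}

\subsection{Loss of Information}

The next two bounds apply to all summaries, including those computed with simultaneous access to the whole data set. They are proved in Appendix \ref{app:lower}.

We begin with an isotropic model with i.i.d.\ covariates, which we call the \emph{ball model}. The state $\zeta$ is uniform on the unit ball of $\R^k$. The vectors $a_i$ are i.i.d.\ uniform on the unit sphere. The covariate $\tilde a_i$ is $a_i$ with its coordinates rounded to multiples of $k^{-3}$, and the label equals $1$ with probability
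\[
f(a_i,\zeta)=F\big(k^4(\ip{\tilde a_i}{\zeta}-\tfrac12)\big).
\]
Let $\bar p=\E f(a_1,\zeta)$. We show in Lemma \ref{lem:cap} that $\bar p\asymp k^{-1/2}(3/4)^{k/2}$.

\begin{prop}\label{prop:ball}
Assume (A1). Consider $n$ observations from the ball model with $k\ge C$, and put $\lambda=n\bar p$. Then $I_n\le\lambda(1+\log(1/\bar p))$, and every $m$-bit summary satisfies
\[
\Delta(S)\ge\lambda\Big(1-C\lambda-\frac Ck-C\sqrt{\frac mn}\Big).
\]
\end{prop}

If $\lambda$ is a small constant, the loss is thus bounded away from zero unless $m$ is exponential in $k$. Independent copies of the model give the general bound.

\begin{theorem}\label{thm:lower}
Assume (A1), and let $d\ge C$, $1\le H\le cd$ and $m\le e^{cd}$. There is a model in dimension $d$ satisfying (A2), with a uniform prior, $T\le Cmd^3$ and $I_T\le H$, in which every $m$-bit summary of $Y_{1:T}$ satisfies
\[
\Delta(S)\ge\Big(1-\frac{CH}{d}-\frac{C}{\log d}\Big)\frac{H}{\log(md^2)} .
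\]
\end{theorem}

\subsection{A Matching Online Algorithm}

The upper bound holds in every model that satisfies our conditions. It requires no bound on the condition number of the posterior, no balance between the labels and no asymptotic normality. The proof is in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume (A1--2). Let $\varepsilon\in(0,1/2)$ and
\[
m_0=\big(D\log(2|\X|)/\varepsilon\big)^{C},
\]
where $C$ is an absolute constant. For every $m>m_0$ there is a deterministic online algorithm with $m$ bits such that
\[
\Delta(S_n)\le\frac{I_n}{\log(m/m_0)}+\varepsilon\qquad\text{for all }n\le T .
\]
\end{theorem}

To compare the two bounds, fix the logistic or the probit link. Consider the models in dimension $d$ that satisfy (A2) and $I_T\le H$, and for which $\log T$, $\log A$ and $\log|\X|$ are at most $d^2$. Let $\Delta^*(d,m,H)$ be the supremum, over these models, of the least loss at time $T$ of an online algorithm with $m$ bits.

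\begin{cor}\label{cor:law}
Let $d\to\infty$.
\begin{itemize}
\item[(i)] If $1\le H=o(d)$, $\log m=o(d)$ and $\log m/\log d\to\infty$, then
\[
\Delta^*(d,m,H)=(1+o(1))\,\frac{H}{\log m}.
\]
\item[(ii)] If $d^C\le m\le e^{cd}$, then $\Delta^*(d,m,d)\asymp d/\log m$.
\end{itemize}
Both statements remain true if arbitrary $m$-bit summaries are allowed in place of online algorithms.
\end{cor}

\begin{proof}
In this class $D\le Cd^3$. Apply Theorem \ref{thm:upper} with $\varepsilon=d^{-2}$. Then $m_0\le d^C$ and $\varepsilon=o(H/\log m)$, which gives both upper bounds.

The models constructed for Theorem \ref{thm:lower} have $\log|\X|\le Cd\log d$ and, for these two links, $A\le d^C$. They therefore belong to the class when $d$ is large. That theorem gives the lower bound in (i) directly. It gives the lower bound in (ii) on taking $H$ to be a small constant multiple of $d$.
\end{proof}

\begin{rem}
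Part (ii) describes the curse of dimensionality for these models. When the data carry $d$ nats, polynomial memory already makes the loss per coordinate tend to zero, at the rate $1/\log d$. A bounded total loss requires exponential memory in the worst case.
\end{rem}

\section{Summary}\label{sec:sum}

For algorithms whose carried state is subexponential in $d$, the question of \cite{bcjw} has a negative answer, and log-concavity does not change it. For logistic and probit regression we have also found the worst-case relation between memory and accuracy, with its leading constant in the regime of Corollary \ref{cor:law}(i).

Three extensions of the upper bound are left open. The first is an implementation in polynomial time, since Figure \ref{fig:alg} uses exact conditional laws. The second is to covariates of unknown law and to general log-concave likelihoods. The third is to moving states, where old entries of the record would have to be forgotten.

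\appendix
\section{Proofs}

\subsection{Preliminary Results}

\begin{lem}\label{lem:link}
Assume (A1). Then $F(-s)+1-F(s)\le Ce^{-cs}$ for $s\ge0$. Moreover $|\eta''|\le(\eta')^2$, so that $1/\eta'$ is $1$-Lipschitz.
\end{lem}

\begin{proof}
For the first claim, bound $\log F$ and $\log(1-F)$ by their tangents at $0$. For the second, log-concavity gives $-F'/(1-F)\le F''/F'\le F'/F$. Since $\eta'=F'/F+F'/(1-F)$, it follows that
\[
\frac{\eta''}{\eta'}=\frac{F''}{F'}-\frac{F'}F+\frac{F'}{1-F}
\in\Big[-\frac{F'}F,\ \frac{F'}{1-F}\Big]\subset[-\eta',\eta'] .\qedhere
\]
\end{proof}

\begin{lem}[Decoupling]\label{lem:dec}
Let $\zeta,a_1,\dots,a_n$ be independent, and let $\Phi(\zeta,a_{1:n})$ be bounded. Suppose that replacing any $a_i$ by $a_i'$ changes $\Phi$ by at most $\chi(a_i,\zeta)+\chi(a_i',\zeta)$, where $\sup_a\E\chi(a,\zeta)\le p$. Then, for every $m$-bit function $S$ of $a_{1:n}$ and every function $\Gamma$ with $|\Gamma|\le1$,
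\[
\Big|\E\big[\Gamma(\zeta,S)\big(\Phi-\E[\Phi\mid\zeta]\big)\big]\Big|\le2p\sqrt{nm}.
\]
\end{lem}

\begin{proof}
For each value $s$ of $S$, let $B_s=\E[\Gamma(\zeta,s)(\Phi-\E[\Phi\mid\zeta])\mid a_{1:n}]$. This function of $a_{1:n}$ has mean zero, and it changes by at most $2p$ when one argument is changed. The bounded differences inequality \cite{mcdiarmid} gives $\E e^{tB_s}\le e^{t^2np^2/2}$ for all real $t$. The quantity to be bounded is
\[
|\E B_S|\le\E\max_s|B_s|\le p\sqrt{2n\log2^{m+1}}\le 2p\sqrt{nm}.\qedhere
\]
\end{proof}

Let $\varphi_k(s)\propto(1-s^2)^{(k-3)/2}$ be the density of one coordinate of a uniform point on the unit sphere of $\R^k$. Put $p_k=\int_{1/2}^1\varphi_k$. The function $\log\varphi_k$ is concave, its derivative near $1/2$ is of order $-k$, and $\varphi_k(0)\asymp\sqrt k$. Hence, for large $k$,
\begin{equation}\label{eq:cap}
p_k\asymp k^{-1/2}(3/4)^{k/2},\qquad
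\varphi_k(s)\asymp kp_k\quad\text{for }|s-\tfrac12|\le4/k .
\end{equation}
Put $\epsilon_k=F(-k^2)+1-F(k^2)$, so that $\epsilon_k\le Ce^{-ck^2}$ by Lemma \ref{lem:link}. In the ball model we have $|\tilde a-a|\le k^{-2}$ and $\Prb(|\zeta|\ge1-1/k)\ge1/2$.

\begin{lem}\label{lem:cap}
Assume (A1). In the ball model with $k\ge C$, we have $\bar p\asymp p_k$ and
\[
\sup_a\E f(a,\zeta)\le C\bar p,\qquad
\sup_\zeta\E f(a_1,\zeta)\le C\bar p,\qquad
\E\big[-(1-f)\log(1-f)\big]\le C\bar p/k .
\]
\end{lem}

\begin{proof}
We have $f\le\epsilon_k$ if $\ip a\zeta\le\frac12-2k^{-2}$, and $1-f\le\epsilon_k$ if $\ip a\zeta\ge\frac12+2k^{-2}$. Fix either $a$ or $\zeta$. Since the other is rotationally invariant and both have norm at most one, $\Prb(\ip a\zeta>s)\le\int_s^1\varphi_k$ for $s>0$. By \eqref{eq:cap}, both suprema are at most $Cp_k$.

If $|\zeta|\ge1-1/k$, then $\ip a\zeta\ge\frac12+2k^{-2}$ has conditional probability at least $\int_{1/2+2/k}^{1/2+3/k}\varphi_k\ge cp_k$. Thus $\bar p\ge cp_k$.

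Finally, $-(1-f)\log(1-f)\le\min(f,\sqrt{1-f})$. This is at most $\sqrt{\epsilon_k}$ outside the band $|\ip a\zeta-\frac12|\le2k^{-2}$. On the band, the density of $\ip a\zeta$ is at most $4\varphi_k\le Ckp_k$, so the band has probability at most $Cp_k/k$.
\end{proof}

\subsection{Fixed-Dimensional Marginals}\label{app:marg}

\begin{proof}[Proof of Theorem \ref{thm:marg}]
Let $k$ be the least integer with $p_k\le1/T$. By \eqref{eq:cap}, $p_k\asymp1/T$ and $k\asymp\log T$, so we may assume $d>k$. Limits below are as $T\to\infty$, uniformly over algorithms.

\emph{The model.} Let $\theta=(t,\zeta,\theta')$ have independent components. Here $t=\theta_1$ is uniform on $[0,1]$, $\zeta$ is uniform on the unit ball of $\R^k$, and $\theta'$ is uniform on a cube and is never observed. The observations come in two stages.
\begin{itemize}
\item The first $n=T-k(2k^3+1)\ge T/2$ observations have indices $k^4(\ip{\tilde a_i}{\zeta}-\frac12-t/k)$, with $\tilde a_i$ as in the ball model.
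\item The remaining observations have the deterministic indices $k^5(\zeta_j-lk^{-3})$, for $1\le j\le k$ and integers $|l|\le k^3$.
\end{itemize}
Let $O$ be the event that all first-stage labels are $0$, and put
\[
G=k\Big(\max_{i\le n}\ip{a_i}{\zeta}-\tfrac12\Big),\qquad G_+=\max(G,0).
\]

\emph{The posterior mean.} With probability at least $1-Ck^4\epsilon_k$, every second-stage label with $|\zeta_j-lk^{-3}|\ge k^{-3}$ equals $\mathbf 1\{\zeta_j>lk^{-3}\}$. Counting these labels estimates each $\zeta_j$ to within $3k^{-3}$. So some function of the data is within $k^{-2}/2$ of $\zeta$ with probability $1-o(1)$. A posterior draw $\zeta'$ has the same joint law with the data as $\zeta$ does. Hence $|\zeta'-\zeta|\le k^{-2}$ with probability $1-o(1)$.

On $O$, the posterior density of $t$ given $\zeta'$ is proportional to the probability $W(t,\zeta')$ that all first-stage labels vanish. If $|\zeta'-\zeta|\le k^{-2}$, then $|\ip{\tilde a_i}{\zeta'}-\ip{a_i}{\zeta}|\le2k^{-2}$ for all $i$, and so
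\begin{equation}\label{eq:W}
W(t,\zeta')\ge1-n\epsilon_k\quad\text{for }t\ge G+\tfrac3k,\qquad
W(t,\zeta')\le\epsilon_k\quad\text{for }t\le G-\tfrac3k .
\end{equation}
Since $n\epsilon_k\to0$, when $G\le3/4$ this conditional law is within $o(1)$ of the uniform law on $[G_+,1]$. Therefore
\begin{equation}\label{eq:mean}
\mathbf 1_{O\cap\{G\le3/4\}}\Big(\E[t\mid Y_{1:T}]-\frac{1+G_+}2\Big)\to0
\quad\text{in probability.}
\end{equation}

\emph{The algorithm.} Let $S^0$ be the memory at time $n$, and $\hat\theta^0$ the final output, when the algorithm is run with all first-stage labels replaced by $0$. Then $S^0$ is an $m$-bit function of $a_{1:n}$, and $\hat\theta_1=\hat\theta^0$ on $O$. Given $\zeta$, the second stage is independent of $t$ and of the first stage. Hence
\[
\Prb(\hat\theta^0>\tfrac58\mid\zeta,a_{1:n})=\Gamma(\zeta,S^0)
\]
for some function $\Gamma$, and $\hat\theta^0$ is independent of $O$ given $(\zeta,a_{1:n})$.

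Let $A_1=\{G\le0\}$ and $A_2=\{\frac12<G\le\frac34\}$. The quantity $(1+G_+)/2$ equals $1/2$ on $A_1$ and exceeds $3/4$ on $A_2$. On both events, \eqref{eq:W} gives $\Prb(O\mid\zeta,a_{1:n})\ge1/5$. By \eqref{eq:mean}, the probability in the theorem is at least
\[
\tfrac15\,\E\big[\Gamma\mathbf 1_{A_1}+(1-\Gamma)\mathbf 1_{A_2}\big]-o(1).
\]

Both indicators are functions of $G_+$. So Lemma \ref{lem:dec} applies to them with $\chi(a,\zeta)=\mathbf 1\{\ip a\zeta>\frac12\}$ and $p=1/T$. The last expectation is therefore at least
\[
\E\min\{\Prb(A_1\mid\zeta),\Prb(A_2\mid\zeta)\}-4\sqrt{m/T}.
\]
Now $\Prb(A_1\mid\zeta)\ge(1-1/T)^T\ge1/4$. If $|\zeta|\ge1-1/k$, then \eqref{eq:cap} gives
\[
\Prb(A_2\mid\zeta)\ge n\,(1-p_k)^{n-1}\,
\Prb\Big(\tfrac1{2k}<\ip{a_1}{\zeta}-\tfrac12\le\tfrac3{4k}\ \Big|\ \zeta\Big)
\ge cnp_k\ge c .
\]
The result follows when $m/T$ is at most a small constant.
\end{proof}

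\subsection{Loss of Information}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:ball}]
The observations are independent given $\zeta$, and the covariates are independent of $\zeta$. So $I_n$ is at most $n$ times the entropy of one label, and this entropy is at most $\bar p(1+\log(1/\bar p))$.

For the second claim we may assume that $\lambda$ is below a small constant, since otherwise the bound is negative. Let $O$ be the event that all labels are $0$, and let $S^0$ be the summary computed from the covariates and all-zero labels. Define
\[
W=\prod_{i=1}^n(1-f(a_i,\zeta))=\Prb(O\mid\zeta,a_{1:n}),
\]
\[
\overline W=\E[W\mid\zeta],\qquad W_S=\E[W\mid\zeta,S^0],\qquad
Z=\E[W\mid a_{1:n}],\qquad Z_S=\E[W\mid S^0].
\]
On $O$, the posterior has density $W/Z$ with respect to the prior. The law of $\zeta$ given $S$ and $O$ has density $W_S/Z_S$. Revealing $\mathbf 1_O$ can only decrease the loss, so
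\begin{equation}\label{eq:three}
\Delta(S)\ge\E\Big[W\log\frac{WZ_S}{ZW_S}\Big]
=\E[-W_S\log W_S]-\E[-W\log W]-\E\Big[Z\log\frac Z{Z_S}\Big].
\end{equation}

For the first term, $-\log y\ge1-y$ gives
\[
\E[-W_S\log W_S]\ge\E[W_S(1-W_S)]
=\E[\overline W(1-\overline W)]-\E\big[(W_S-\overline W)(W-\overline W)\big].
\]
Write $\overline W=(1-p(\zeta))^n$, where $p(\zeta)=\E[f(a_1,\zeta)\mid\zeta]$. Lemma \ref{lem:cap} gives $np(\zeta)\le C\lambda$. Hence $\overline W(1-\overline W)\ge np(\zeta)(1-C\lambda)$, and the right side has mean $\lambda(1-C\lambda)$. Lemma \ref{lem:dec}, with $\Phi=W$, $\chi=f$ and $\Gamma=W_S-\overline W$, bounds the subtracted term by $C\bar p\sqrt{nm}=C\lambda\sqrt{m/n}$.

For the second term, write $f_i=f(a_i,\zeta)$. Since $W\le1-f_i$, we have
\[
-W\log W\le\sum_{i}-(1-f_i)\log(1-f_i).
\]
By Lemma \ref{lem:cap}, the mean of this sum is at most $C\lambda/k$.

For the third term, Jensen's inequality and $\log y\le y-1$ give
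\[
\E[Z\log(Z/Z_S)]\le\E[Z\log(Z/\E Z)]\le\mathrm{Var}(Z)/\E Z .
\]
Changing one $a_i$ changes $Z$ by at most $C\bar p$. The Efron--Stein inequality therefore gives $\mathrm{Var}(Z)\le Cn\bar p^2\le C\lambda/k$. Also $\E Z\ge1-\lambda\ge1/2$. Substituting the three bounds in \eqref{eq:three} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $k$ so that $\bar p\asymp1/(md^2)$. Then $k\asymp\log(md^2)$ and $k\le d$. Put
\[
r=\lfloor d/k\rfloor,\qquad
n=\Big\lfloor\frac{H}{r\bar p\,(1+\log(1/\bar p))}\Big\rfloor,\qquad
\lambda=n\bar p .
\]
Since $r\log(1/\bar p)\asymp d$, we have $\lambda\asymp H/d$ and $cmd\le n\le Cmd^2$.

Let $\theta$ consist of $r$ independent ball-model states $\zeta^1,\dots,\zeta^r$, padded with unobserved uniform coordinates. Let $Y^j$ consist of $n$ observations of $\zeta^j$, and present $Y^1,\dots,Y^r$ in turn. Then $T=rn\le Cmd^3$, and $I_T\le H$ by Proposition \ref{prop:ball}.

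Write $Y^{-j}$ for all the data except $Y^j$. By the chain rule,
\[
\Delta(S)\ge\sum_{j=1}^rI(\zeta^j;Y^j\mid S,Y^1,\dots,Y^{j-1})
\ge\sum_{j=1}^rI(\zeta^j;Y^j\mid S,Y^{-j}).
\]
The second inequality holds because any function $V$ of the data is independent of $\zeta^j$ given $Y^j$. Thus $I(\zeta^j;Y^j\mid V)=I(\zeta^j;Y^j)-I(\zeta^j;V)$, which decreases when $V$ is enlarged.

Given $Y^{-j}$, the pair $(\zeta^j,Y^j)$ keeps its law and $S$ is an $m$-bit function of $Y^j$. Proposition \ref{prop:ball} therefore gives
\[
\Delta(S)\ge r\lambda\big(1-CH/d-C/k-Cd^{-1/2}\big).
\]
Finally, $k\ge c\log d$ and $r\lambda\ge(1-C/\log d)H/\log(md^2)$.
\end{proof}

\subsection{The Online Algorithm}\label{app:upper}

We assume (A1--2) throughout this subsection. We first analyse Figure \ref{fig:alg} with no limit on the length of the record. A \emph{phase} is a period between consecutive cuts.

We need a bound on the posterior density. The function $\log\pi_n$ is concave, with oscillation at most $(T+1)A$. Shrink $K_0$ about any point $\theta\in K_0$ by the factor $1/((T+1)A)$. On the resulting body, $\log\pi_n\ge\log\pi_n(\theta)-1$. Integrating gives the first inequality in
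\begin{equation}\label{eq:dens}
\pi_n\le e^D/\vol(K_0),\qquad I_n\le D .
\end{equation}
The second follows because $I_n$ is at most the mean relative entropy of $\pi_n$ with respect to any fixed law, in particular the uniform one.

We also need the following estimates for a flat $x$ and $\theta\in K$. Put
\[
t=\eta(u_x(\theta))-\eta(u_x(\theta_K)),\qquad \hat t=\ip{\ell_x}{\theta-\theta_K}.
\]
By Lemma \ref{lem:link}, $\log\eta'$ is $1$-Lipschitz as a function of $\eta$. So $t$ equals $\hat t$ times a factor in $[e^{-|t|},e^{|t|}]$. Since $|t|\le w$ and $K$ lies between the balls of radii $1$ and $d$,
\begin{equation}\label{eq:flat}
|t-\hat t|\le C\hat t^2,\qquad |\hat t|\le\min(2w,d|\ell_x|),\qquad|\ell_x|\le2w .
\end{equation}
The second and third derivatives of $y\mapsto\log(1+e^y)$ are at most $Cv_x$ in absolute value within distance $1$ of $\eta(u_x(\theta_K))$. Taylor's theorem and \eqref{eq:flat} therefore give
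\begin{equation}\label{eq:taylor}
\begin{aligned}
F(u_x(\theta))-\sigma_x&=v_x\hat t+O(v_x\hat t^2),\\
\log\frac{g(z|x,\theta)}{g(z|x,\theta_K)}&=(z-\sigma_x)\hat t+O\big((|z-\sigma_x|+v_x)\hat t^2\big).
\end{aligned}
\end{equation}
The rounding error in $s(x,z)$ has norm at most $\delta/(dT)$.

\begin{lem}[Localization]\label{lem:cuts}
At any time $n\le T$, the probability that the algorithm has halted or that $\theta\notin K$ is at most $(2R+1)\delta$.
\end{lem}

\begin{proof}
We first show that each cut at least halves the volume. In any direction, $K$ contains the two cones over its largest section with apexes at its extreme points. So $\vol(K)$ is at least the area of that section times the width of $K$, divided by $d$. A slab whose width is at most $1/(2d)$ times that of $K$ thus contains at most half of the volume.

The slab in Step 3 has this property, since its width is $1/d$ and that of $K$ is at least $2$. For Step 1, let $L$ be the length of the interval $u_x(K)$. As $x$ is not flat, $\eta'\ge w/L$ somewhere on this interval. By Lemma \ref{lem:link}, $1/\eta'\le L/w+L\le2L/w$ throughout it. The part that survives the cut has length at most $4\omega L/w=L/(2d)$, as required.

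If the algorithm has halted, then $\vol(K)\le2^{-R}\vol(K_0)$. Since $K$ is a function of the data, \eqref{eq:dens} gives $\Prb(\text{halted},\ \theta\in K)\le e^D2^{-R}\le\delta$.

A cut in Step 1 excludes $\theta$ with conditional probability at most $\delta$, by the definition of $q$. These cuts contribute at most $R\delta$ in total.

For Step 3, condition on $\theta\in K$ and on the data up to the start of a phase. This fixes $K$, the time at which $\tr J$ would reach $\Lambda$, and the value of $J$ at that time. If this time is at most $T$, consider the vector $U$ that would be obtained then in the absence of a Step 1 cut. It is a sum of independent terms, and $\varrho\ge\tr J/d\ge\Lambda/d$. By \eqref{eq:flat} and \eqref{eq:taylor},
\[
\big|\E\ip eU-\varrho\ip e{\theta-\theta_K}\big|\le Cwd\,\tr J+\delta/d\le Cwd^2\varrho+\delta/d,
\qquad \mathrm{Var}\ip eU\le C\varrho .
\]
With our choices of $c_1$ and $C_1$, the first bound is at most $\varrho/(4d)$. By Chebyshev's inequality, the slab misses $\theta$ with probability at most $Cd^2/\varrho\le Cd^3/\Lambda\le\delta$. There are at most $R$ phases, so these cuts also contribute at most $R\delta$.
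\end{proof}

Let $\mathcal R_i$ be the record just before $Y_i$ is read, so that $q$ is then the law of $\theta$ given $\mathcal R_i$. For a non-flat $x$, call the less likely label under $q$ the \emph{minority} label, and let $f_x(\theta)$ be its probability under $\theta$. Then $p_x=\int f_x\,dq\le1/2$. Put
\[
\kappa_x=\int\Psi(f_x(\theta),p_x)\,q(d\theta).
\]
We write $\sum^*$ for the sum over times $i\le n$ before halting, and over the covariates $x$ that are not flat at time $i$.

\begin{lem}[Information in the record]\label{lem:gain}
We have $\E\sum^*\mu_i(x)\kappa_x\le I_n$. Each term satisfies $\kappa_x\ge\gamma p_x$, where $\gamma=c\delta\omega^2$. The expected number of stored observations is at most $MD/\gamma$.
\end{lem}

\begin{proof}
Let $Z_i=Y_i$ if $Y_i$ is stored, and $Z_i=\emptyset$ otherwise. The record after time $i$ is a function of $Y_{1:i}$ and determines $(\mathcal R_i,Z_i)$. The chain rule gives
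\[
\sum_{i\le n}I(\theta;Z_i\mid\mathcal R_i)\le I_n .
\]
The relative entropy between two probability vectors is the sum of the non-negative terms $\Psi(\cdot,\cdot)$ over their entries. A non-flat covariate with its minority label is always stored. This outcome has probability $\mu_i(x)f_x(\theta)$ given $(\theta,\mathcal R_i)$, and probability $\mu_i(x)p_x$ given $\mathcal R_i$. Keeping only these outcomes proves the first claim.

Step 1 has finished when $Y_i$ is read. So, with $q$-probability more than $\delta$, the log-odds of $f_x(\theta)$ and of $p_x$ differ by more than $\omega$. Since $p_x\le1/2$, on this event either $f_x/p_x\ge1+\omega/4$ or $f_x/p_x\le1/(1+\omega/2)$. In both cases $\Psi(f_x,p_x)=p_x\Psi(f_x/p_x,1)\ge c\omega^2p_x$. This proves the second claim.

Given $\mathcal R_i$ and a non-flat covariate $x$, the observation is stored with probability $1$ if $p_x\ge1/M$, and with probability $p_x$ otherwise. Either way the probability is at most $Mp_x\le M\kappa_x/\gamma$. The third claim follows from the first and \eqref{eq:dens}.
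\end{proof}

We now construct a nearby model for which the memory is a sufficient statistic on $K$. At time $i$, write $P_\theta(x,z)=\mu_i(x)g(z|x,\theta)$, ignoring covariates with $\mu_i(x)=0$. Let $\mathcal D_i$ be the set of outcomes that would not be stored. On $\mathcal D_i$ define
\[
Q_\theta(x,z)=
\begin{cases}
\mu_i(x)\,g(z|x,\theta_K)\exp\ip{s(x,z)}{\theta-\theta_K},&x\text{ flat},\\
\mu_i(x),&x\text{ not flat}.
\end{cases}
\]
If $\mathcal D_i$ is not empty, let $N_i(\theta)=P_\theta(\mathcal D_i)/Q_\theta(\mathcal D_i)$.

Define a law $\widetilde\Prb$ for $(\theta,Y_{1:n})$ as follows. The prior is unchanged. If $\theta\in K$ at time $i$ and the algorithm has not halted, then $Y_i$ has probabilities $N_i(\theta)Q_\theta$ on $\mathcal D_i$ and $P_\theta$ off $\mathcal D_i$. Otherwise $Y_i$ has law $P_\theta$.

\begin{lem}[Approximate sufficiency]\label{lem:suff}
Let $\alpha=\delta\gamma/D$, and suppose that $\log(\alpha M)>1$. Then
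\[
\KL(\Prb\|\widetilde\Prb)\le\frac{I_n}{\log(\alpha M)-1}+C\delta .
\]
\end{lem}

\begin{proof}
By the chain rule, the left side is the expected sum of the one-step relative entropies. A step contributes only if $\theta\in K$ and the algorithm has not halted. Its contribution is then
\[
\sum_{\mathcal D_i}P_\theta\log\frac{P_\theta}{N_iQ_\theta}
=\sum_{\mathcal D_i}\Psi(P_\theta,Q_\theta)-\Psi\big(P_\theta(\mathcal D_i),Q_\theta(\mathcal D_i)\big)
\le\sum_{\mathcal D_i}\Psi(P_\theta,Q_\theta).
\]

\emph{Flat covariates.} By \eqref{eq:taylor},
\[
|\log(P_\theta/Q_\theta)|\le C(|z-\sigma_x|+v_x)\hat t^2+\delta/T\le C .
\]
Hence $\Psi(P_\theta,Q_\theta)\le C\mu_i(x)g(z|x,\theta_K)\log^2(P_\theta/Q_\theta)$. Sum over $z$, using $\sum_zg(z|x,\theta_K)(z-\sigma_x)^2=v_x$ and \eqref{eq:flat}. The result is at most
\[
C\mu_i(x)\big(v_x\hat t^4+\delta^2/T^2\big)
\le C\mu_i(x)\big(w^2d^2v_x|\ell_x|^2+\delta^2/T^2\big).
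\]
Within a phase, the terms $\mu_i(x)v_x|\ell_x|^2$ add up to $\tr J\le\Lambda+1$. There are at most $R$ phases. The flat covariates therefore contribute at most $CRw^2d^2\Lambda+C\delta^2\le C\delta$.

\emph{Non-flat covariates.} Here $p_x<1/M$, and only the majority label lies in $\mathcal D_i$. Its contribution is $\mu_i(x)\Psi(1-f_x,1)\le\mu_i(x)f_x^2$.

If $f_x\le\alpha$, then $f_x^2\le\alpha f_x$. If $f_x>\alpha$, then
\[
\Psi(f_x,p_x)\ge f_x\big(\log(f_x/p_x)-1\big)\ge f_x^2\big(\log(\alpha M)-1\big).
\]
Integrating with respect to $q$ and using Lemma \ref{lem:gain}, we get
\[
\int f_x^2\,dq\le\alpha p_x+\frac{\kappa_x}{\log(\alpha M)-1}
\le\Big(\frac\delta D+\frac1{\log(\alpha M)-1}\Big)\kappa_x .
\]
Now sum over $i$ and $x$, and apply Lemma \ref{lem:gain} and \eqref{eq:dens}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\delta=(c\varepsilon/D)^4$.

\emph{Memory.} Run Figure \ref{fig:alg}, but enter a permanent overflow state if more than $MD/(\gamma\delta)$ observations are to be stored. The law $q$ is still computed as for the algorithm without this limit. By Lemma \ref{lem:gain} and Markov's inequality, overflow has probability at most $\delta$.

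A stored observation with its stamp takes $C\log(2T|\X|)$ bits. There are at most $R+1$ score sums, and each takes $Cd\log(dT/\delta)$ bits with its stamp. Note that $d\le2D$ and $\log T\le D$. So the memory is at most $Mm_1$ bits, where $m_1$ and $1/\alpha$ are bounded by fixed powers of $D\log(2|\X|)/\varepsilon$.

Choose the exponent in $m_0$ so that $m_0\ge3m_1/\alpha$, and set $M=m/m_1$. Then $M\ge2$ and
\[
\log(\alpha M)-1\ge\log(m/m_0)>0 .
\]

\emph{The approximate posterior.} Fix $n\le T$. Let $K$ be the body after time $n$, and let $\tilde\pi$ be the posterior density under $\widetilde\Prb$. Suppose that there has been no halt and no overflow. The body $K$ is contained in all earlier bodies. So, as a function of $\theta\in K$,
\[
\tilde\pi(\theta)\ \propto\ \pi_0(\theta)\prod_{i\ \mathrm{stored}}g(z_i|x_i,\theta)
\prod_{i\ \mathrm{not\ stored}}N_i(\theta)
\prod_{\mathrm{phases}\ j}\exp\ip{U_j}{\theta-\theta_{K_j}} .
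\]
Here $K_j$ and $U_j$ are the body and the score sum of phase $j$, including the current phase. Each inner product is taken in the coordinates of its phase.

Every factor is determined by the memory $S_n$. Hence so is the density $\rho'$ obtained by conditioning $\tilde\pi$ on $K$. Let
\[
\rho=(1-\delta)\rho'+\delta/\vol(K_0),
\]
and let $\rho$ be the uniform density on $K_0$ in case of a halt or an overflow.

\emph{The loss.} Let $B$ be the event that there has been a halt or an overflow, or that $\theta\notin K$. By Lemma \ref{lem:cuts}, $\beta:=\Prb(B)\le(2R+2)\delta$.

Off $B$ we have $\rho(\theta)\ge(1-\delta)\tilde\pi(\theta)$. On $B$, \eqref{eq:dens} gives $\pi_n(\theta)/\rho(\theta)\le e^D/\delta$. By \eqref{eq:loss},
\[
\Delta(S_n)\le\E\Big[\mathbf 1_{B^c}\log\frac{\pi_n(\theta)}{\tilde\pi(\theta)}\Big]
+2\delta+\beta\big(D+\log\tfrac1\delta\big).
\]
The chain rule gives $\E\log(\pi_n(\theta)/\tilde\pi(\theta))\le\KL(\Prb\|\widetilde\Prb)$. Since $\E[\tilde\pi(\theta)/\pi_n(\theta)]=1$, Jensen's inequality gives
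\[
\E\big[\mathbf 1_B\log(\tilde\pi(\theta)/\pi_n(\theta))\big]\le\beta\log(1/\beta).
\]
Combining these bounds with Lemma \ref{lem:suff}, we obtain
\[
\Delta(S_n)\le\frac{I_n}{\log(m/m_0)}+C\delta\big(D+\log\tfrac1\delta\big)^2 .
\]
The last term is at most $CD^2\sqrt\delta$, which is at most $\varepsilon$ by the choice of $\delta$.
\end{proof}

\end{document}
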